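\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newcommand\M{{\cal M}}
\newcommand\barF{\overline{F}}
\newcommand\ld{\underline{d}}
\newcommand\ud{\overline{d}}
\newcommand\one{\mathbf{1}}
\newcommand\E{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rmq}{Remark}[section]
\newtheorem{exm}{Example}[section]

\title{Optimal density forms of Karamata's Tauberian theorem\\ beyond regular variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $U$ be a monotone function in the class $\M$ of Cadena and Kratz, so that $\log U(x)/\log x\to\rho$. The ratio of the Laplace transform $\int_0^\infty e^{-y}U(xy)\,dy$ to $U(x)$ may be unbounded. We prove that it is at most $\Gamma(1+\beta)$ on a set of lower logarithmic density at least $1-\rho/\beta$ in two cases: when $U$ is non-decreasing, $\beta\ge2$ and $\beta>\rho$, and when $U$ is the tail of a distribution and $-1<\beta<\rho\le 0$. Examples show that this density is optimal. For non-decreasing $U$ and $0<\rho<\beta$, the statement is false if $1\le\beta\le4/3$. At $\beta=1$ the optimal density is $(1-\rho)/2$; for $1<\beta<2$ we only obtain bounds. We also find the optimal density of the sample sizes at which a moment of the normalized maximum of non-negative iid variables is bounded by that of a Fr\'echet law, when the Fr\'echet index lies between the order of the moment and the moment index of the variables.

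\vspace{2ex}
{\it Keywords: extreme value theory; Karamata's Tauberian theorem; Laplace transform; logarithmic density; order of a function; Peter and Paul distribution; weak-type inequality}

\vspace{2ex}
{\it AMS classification}: 40E05; 26A12; 44A10; 60G70
\end{abstract}

\section*{Introduction}

Karamata's Tauberian theorem (see \cite{Karamata}, \cite{BGT}) compares a monotone function with its Laplace transform. We write this transform as
$$
LU(x):=\int_0^\infty e^{-y}\,U(xy)\,dy,\qquad x>0 .
$$
If $U$ is non-decreasing with $U(0^+)=0$, then $LU(x)$ is the Laplace-Stieltjes transform $\widehat U(1/x)$. If $\barF$ is the tail of a distribution $F$ on $[0,\infty)$, then $L\barF(x)=1-\widehat F(1/x)$. In both cases, regular variation (RV) with index $\rho>-1$ gives
\begin{equation}\label{karamata}
\lim_{x\to\infty}\frac{LU(x)}{U(x)}=\Gamma(1+\rho).
\end{equation}
Cadena and Kratz \cite{CK} proposed to work under a much weaker hypothesis.

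\noindent{\it Definition.} A positive measurable function $U$ on $(0,\infty)$, bounded on finite intervals, belongs to $\M$ with order $\rho\in\mathbb R$ if $\log U(x)/\log x\to\rho$ as $x\to\infty$. The number $-\rho$ is its $\M$-index.

Their Tauberian theorem (\cite{CK}, Theorem 2.4) transfers membership of $\M$ with a positive order from $U$ to $LU$, and back under a concavity condition. It was carried to other scales of growth in \cite{CKO}. On $\M$, such a theorem says that $LU(x)/U(x)=x^{o(1)}$. The constant in \eqref{karamata} has disappeared, and the ratio can indeed be unbounded.

Finer comparisons are available under further regularity, such as dominated variation \cite{dHS} or log-periodicity \cite{Kevei}. Without it, the method of P\'olya peaks shows that $\Gamma(1+\rho)$ lies between the lower and upper limits of the ratio, for non-decreasing $U$ of order $\rho$; see Drasin \cite{Drasin}, Shea \cite{Shea}, and Drasin and Shea \cite{DS}, who also study the case of equality. This controls the ratio along a sequence. We ask how large the set is on which it stays below a given constant.

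Function theory suggests the form of the answer. By Barry's theorem \cite{Barry}, the minimum and maximum moduli of a non-constant entire function of order $\rho<\beta<1$ satisfy the $\cos\pi\beta$ inequality on a set of lower logarithmic density at least $1-\rho/\beta$. Hayman \cite{Hayman70} showed that this is sharp; see \cite{ERS}, \cite{FR} for related results. For a non-decreasing function of order $\rho$, the same density appears in Hayman's lemma \cite{Hayman65} on the inequality $U(Cx)\le C^\beta U(x)$, $C>1$. In view of such lemmas, we regard a positive density for some large constant as known in substance. Our subject is the exact relation between the constant and the density, which to our knowledge has not been determined for the Laplace transform.

We obtain the following values for the smallest possible lower logarithmic density of the set $\{x: LU(x)\le\Gamma(1+\beta)U(x)\}$, as $U$ ranges over the functions of $\M$ of order $\rho$ and of the given type.
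\begin{center}
\begin{tabular}{llc}
\hline
type of $U$ & range & optimal density\\
\hline
non-decreasing & $0\le\rho<\beta$, \ $\beta\ge2$ & $1-\rho/\beta$\\
non-decreasing & $0\le\rho<\beta=1$ & $(1-\rho)/2$\\
tail of a distribution & $-1<\beta<\rho\le0$ & $1-\rho/\beta$\\
\hline
\end{tabular}
\end{center}
The first line needs a restriction on $\beta$: functions of Peter and Paul type violate it for $1<\beta\le4/3$. The inequality behind the third line also applies to sample maxima, with no assumption of a domain of attraction.

There are two sections of results. Section 1 gives a sharp weak-type inequality for the ratio $LU/U$ and a family of extremal functions. Section 2 applies them to the Tauberian theorem and to maxima. The proofs are collected in the appendix.

\section{Study of the ratio $LU/U$}

We write $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. For a Borel set $A\subset(0,\infty)$, let $\ell(A):=\int_A dx/x$. The lower and upper logarithmic densities of $A$ are
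$$
\ld(A):=\liminf_{x\to\infty}\frac{\ell(A\cap[1,x])}{\log x},\qquad
\ud(A):=\limsup_{x\to\infty}\frac{\ell(A\cap[1,x])}{\log x}.
$$
When they agree, we call their value the density of $A$. For a set of integers, $\ell(A)$ is replaced by $\sum_{n\in A}1/n$. The lower and upper limits of $\log U(x)/\log x$ at infinity are denoted by $\mu(U)$ and $\nu(U)$.

Every monotone $U\ge0$ satisfies
\begin{equation}\label{trivial}
U\le e\,LU ,
\end{equation}
as we see by integrating over $y>1$ or over $y<1$ only. If $U$ is positive and non-decreasing and $U(x)=O(x^r)$, then $LU(x)=O(x^r)$. Hence $\nu(LU)=\nu(U)$ for such $U$. No converse of \eqref{trivial} holds on $\M$.

\begin{exm}\label{factorial}
Let $\rho\neq0$, $U=1$ on $(0,1)$ and $U=(n!)^\rho$ on $[n!,(n+1)!)$, $n\ge1$. Then $U\in\M$ with order $\rho$. If $\rho>0$, the ratio $LU/U$ is at least $e^{-2}(n+1)^\rho$ at $x=(n+1)!/2$. If $\rho<0$, it is at least $(1-e^{-1})n^{-\rho}$ at $x=n!$.
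\end{exm}

\subsection{A weak-type inequality}

For $\beta>-1$, the power $x^\beta$ has ratio $\Gamma(1+\beta)$. We study the set on which $U$ has a larger ratio than this power:
$$
E_\beta(U):=\{x>0:\ LU(x)>\Gamma(1+\beta)\,U(x)\}.
$$

\begin{defi}
Let $U:(0,\infty)\to[0,\infty)$. The pair $(U,\beta)$ is \emph{admissible} if either $U$ is non-decreasing and $\beta\ge2$, or $U$ is non-increasing and $-1<\beta<0$.
\end{defi}

\begin{teo}\label{weak}\textbf{Weak-type inequality}\\
Let $(U,\beta)$ be admissible, with $0<\inf U\le\sup U<\infty$. Then
\begin{equation}\label{weakineq}
\ell\big(E_\beta(U)\big)\le\frac1{|\beta|}\,\log\frac{\sup U}{\inf U}.
\end{equation}
For each $\beta\in(-1,0)\cup[2,\infty)$, the constant $1/|\beta|$ is the best possible.
\end{teo}

In other words, to keep the ratio above $\Gamma(1+\beta)$ on a set of given measure, $U$ must vary at least as much as $x^\beta$ does on an interval of that measure. A truncation gives a local form, in which $U$ need not be bounded.

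\begin{cor}\label{local}
Let $(U,\beta)$ be admissible, with $LU$ finite. Let $0<a<b$ with $U(a)U(b)>0$. Then
$$
\ell\big(E_\beta(U)\cap[a,b]\big)\le
\begin{cases}
\dfrac1\beta\,\log\dfrac{e\,LU(b)}{U(a)} & \text{if }\beta\ge2,\\[2ex]
\dfrac1{|\beta|}\,\log\dfrac{e\,LU(a)}{U(b)} & \text{if }-1<\beta<0 .
\end{cases}
$$
\end{cor}

\begin{rmq}
The value $LU(x)$ depends on $U$ on both sides of $x$. Suppose that $U$ is non-decreasing and has been constant for a long stretch before $x$. Then the ratio at $x$ is larger than it would be had $U$ been growing, and no growth has been spent on this gain. The difficulty in Theorem \ref{weak} is to show that such gains are always paid for elsewhere. For $\beta$ near $1$ they are not, as Example \ref{pp} will show.
\end{rmq}

\subsection{Extremal functions}\label{extremal}

As in the examples for the $\cos\pi\rho$ theorem \cite{Hayman70}, we alternate long stretches with two different rates of growth. Fix $\theta\in[0,1]$ and, for $k\ge1$, let
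$$
I_k:=\big[e^{k^2},\,e^{k^2+\theta(2k+1)}\big),\qquad A_k:=e^{\sqrt k},\qquad
I_k':=\{x:\ [x/A_k,\,xA_k]\subset I_k\}.
$$
Put $S:=\bigcup_k I_k$ and $S':=\bigcup_k I_k'$. Let $h=1+1/k$ on $I_k$ and $h=0$ outside $S$, and define
$$
H_\theta(x):=\exp\int_0^x h(t)\,\frac{dt}t .
$$
This function is continuous and non-decreasing, and it equals $1$ on $(0,e]$.

\begin{prop}\label{blocks}~
\begin{itemize}
\item[(i)] $H_\theta\in\M$ with order $\theta$. The sets $S$ and $S'$, and the set of integers in $S'$, have density $\theta$.
\item[(ii)] Let $\beta\ge1$ or $-1<\beta<0$. For all large $k$ and all $x\in I_k'$,
$$
\int_{1/A_k}^{A_k}e^{-y}H_\theta(xy)^\beta\,dy
=\int_{1/A_k}^{A_k}e^{-y}H_\theta(x/y)^{-\beta}\,H_\theta(x)^{2\beta}\,dy
>\Gamma(1+\beta)\,H_\theta(x)^\beta .
$$
In particular, $E_\beta(H_\theta^\beta)$ contains all large points of $S'$.
\end{itemize}
\end{prop}

\section{Density forms of RV results}

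\subsection{Karamata's Tauberian theorem for non-decreasing functions}

The first statement makes no assumption on $U$ beyond monotonicity. The growth condition is placed on the transform.

\begin{teo}\label{tauber}\textbf{Tauberian theorem in density}\\
Let $U$ be positive and non-decreasing, with $LU$ finite, and let $\beta\ge2$. Then
$$
\ud\big(E_\beta(U)\big)\le\frac{\nu(LU)}\beta\qquad\text{and}\qquad
\ld\big(E_\beta(U)\big)\le\frac{\mu(LU)}\beta .
$$
In particular, if $U$ or $LU$ belongs to $\M$ with order $\rho<\beta$, then
$$
\frac{LU(x)}{\Gamma(1+\beta)}\le U(x)\le e\,LU(x)
$$
on a set of lower logarithmic density at least $1-\rho/\beta$.
\end{teo}

\begin{rmq}
Theorem 2.4(ii) of \cite{CK} assumes that $x^{-\eta}U(x)$ is concave for some $\eta\ge0$. This forces $U$ to be non-decreasing, with $U(xy)\le(1\vee y)^{\eta+1}U(x)$, so it excludes functions such as that of Example \ref{factorial}. The conclusion of that theorem is contained in Theorem \ref{tauber}. Indeed, let $LU\in\M$ have order $\rho$, let $0<\epsilon<1$ and take $\beta>2\vee(\rho/\epsilon)$. For large $x$, the interval $[x^{1-\epsilon},x]$ contains a point $t\notin E_\beta(U)$. Thus $U(x)\ge U(t)\ge x^{(1-\epsilon)\rho+o(1)}$, and \eqref{trivial} gives $U\in\M$ with order $\rho$. This consequence is elementary, and we do not claim it as new.
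\end{rmq}

To see how far Theorem \ref{tauber} can be improved, define, for $\rho\ge0$ and $\lambda>0$,
$$
\delta(\rho,\lambda):=\inf\Big\{\ld\big(\{x:LU(x)\le\lambda U(x)\}\big):\ U\in\M\text{ non-decreasing, with order }\rho\Big\}.
$$
Each $\lambda\ge1$ equals $\Gamma(1+\beta)$ for exactly one $\beta\ge1$.

\begin{teo}\label{optimal}\textbf{Optimal densities on $\M$}\\
Let $\rho\ge0$. In (i)--(iii), let $\beta>\rho$ and $\lambda=\Gamma(1+\beta)$.
\begin{itemize}
\item[(i)] If $\beta\ge2$, then $\delta(\rho,\lambda)=1-\rho/\beta$.
\item[(ii)] If $\beta=1$, then $\delta(\rho,\lambda)=(1-\rho)/2$.
\item[(iii)] If $1<\beta<2$, then
$$
\frac{\beta-\rho}{\beta+1}\le\delta(\rho,\lambda)\le\frac{\beta-\rho}{\beta}.
$$
The second inequality is strict when $\beta\le4/3$ and $\rho>0$.
\item[(iv)] If $\lambda<1$, or if $\rho\ge1$ and $\lambda\le\Gamma(1+\rho)$, then $\delta(\rho,\lambda)=0$.
\end{itemize}
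\end{teo}

These cases cover all pairs $(\rho,\lambda)$. The theorem therefore says exactly when $\delta$ is positive, and it gives its value for every $\lambda\notin(1,2)$. The strict inequality in (iii) comes from the following example.

\begin{exm}\label{pp}{\it Functions of Peter and Paul type.}

Let $1\le\beta\le4/3$. Since $\Gamma$ is convex and $\Gamma(7/3)<1.191$,
$$
\Gamma(1+\beta)-1\le0.573\,(\beta-1)<e^{-2}\big(1+2(\beta-1)\log2\big)\le e^{-2}(2^\beta-1).
$$
The middle inequality is linear in $\beta$ and holds at both ends of the range; at $\beta=4/3$ it reads $0.191<0.197\ldots$ So we can choose $J\in(1,2^\beta)$ such that, for all large $R>2$,
\begin{equation}\label{JR}
e^{-2/R}+(J-1)e^{-2}>\Gamma(1+\beta).
\end{equation}
Let $U=1$ on $(0,1)$ and $U=J^n$ on $[R^n,R^{n+1})$, $n\ge0$. Then $U\in\M$ with order $\rho_0=\log J/\log R$. For $x\in[R^n/2,R^n)$, $n\geq 1$, we have
\begin{equation}\label{jump}
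\frac{LU(x)}{U(x)}\ge e^{-R^{n-1}/x}+(J-1)e^{-R^n/x}>\Gamma(1+\beta).
\end{equation}
Hence $\ld(E_\beta(U))\ge\log2/\log R>\rho_0/\beta$. \hfill$\Box$
\end{exm}

\subsection{Karamata's Tauberian theorem for tails}

If $\barF$ is RV with index $-\kappa$, $0\le\kappa<1$, then \eqref{karamata} reads $1-\widehat F(1/x)\sim\Gamma(1-\kappa)\barF(x)$. On $\M$ we obtain the optimal density for every constant larger than $\Gamma(1-\kappa)$.

\begin{teo}\label{tails}
Let $0\le\kappa<\alpha<1$.
\begin{itemize}
\item[(i)] Let $F$ be a distribution on $[0,\infty)$ such that $\barF\in\M$ with $\M$-index $\kappa$. Then
$$
\barF(x)\ge\frac{1-\widehat F(1/x)}{\Gamma(1-\alpha)}
$$
on a set of lower logarithmic density at least $1-\kappa/\alpha$.
\item[(ii)] There is a continuous such $F$ for which this set has density exactly $1-\kappa/\alpha$.
\end{itemize}
\end{teo}

\subsection{Results concerning maxima}

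Let $X,X_1,X_2,\dots$ be iid non-negative random variables with distribution $F$ and $P(X>0)>0$. Put
$$
M_n:=\max_{1\le i\le n}X_i,\qquad a_n:=F^{\leftarrow}(e^{-1/n}),\qquad
\kappa:=\sup\{r\ge0:\ \E X^r<\infty\},
$$
where $F^\leftarrow$ is the quantile function. If $\barF\in\M$, the moment index $\kappa$ is its $\M$-index. Let $\Phi_\alpha$ be the Fr\'echet law of index $\alpha$. Its moment of order $p<\alpha$ is $\Gamma(1-p/\alpha)$. Pickands \cite{Pickands} proved that $\E(M_n/a_n)^p\to\Gamma(1-p/\kappa)$ for $0<p<\kappa$, when $F$ is in the domain of attraction of $\Phi_\kappa$. It is shown in \cite{CK}, Section 2.3, that a tail in $\M$ does not guarantee such attraction. The next result says how much of the upper bound in Pickands' theorem remains without it.

\begin{teo}\label{maxima}\textbf{Moments of maxima in density}
\begin{itemize}
\item[(i)] If $0<p<\alpha<\kappa\le\infty$, then
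\begin{equation}\label{moment}
\E M_n^p\le\Gamma(1-p/\alpha)\,a_n^p
\end{equation}
for a set of integers $n$ of lower logarithmic density at least $1-\alpha/\kappa$.
\item[(ii)] For all $0<\alpha<\kappa<\infty$, there is a distribution with $\barF\in\M$ and $\M$-index $\kappa$ such that, for every $p\in(0,\alpha)$, the set of $n$ satisfying \eqref{moment} has density exactly $1-\alpha/\kappa$.
\end{itemize}
\end{teo}

The optimal density does not depend on $p$. For example, if $\E X^4<\infty$, then $\E M_n\le\sqrt\pi\,a_n$ for a set of sample sizes of lower logarithmic density at least $1/2$.

\section{Conclusion}

On monotone functions of $\M$, Karamata's limit \eqref{karamata} is replaced by a relation between a constant and a logarithmic density. We found this relation exactly for tails of index less than $1$ and constants above Karamata's, for the corresponding moments of maxima, and for non-decreasing functions when the constant lies outside $(1,2)$.

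We have not determined $\delta(\rho,\lambda)$ for $1<\lambda<2$, apart from the cases in which it vanishes. The formula $1-\rho/\beta$ holds for $\beta\ge2$ and fails for $1\le\beta\le4/3$ when $\rho>0$. We do not know whether a single threshold separates the two behaviours.

\appendix

\section{Proofs of results given in Section 1}

Throughout, $\lambda:=\Gamma(1+\beta)$. Changing a monotone function at its jumps affects neither its transform nor the measure of $E_\beta$, so we take it to be right-continuous when convenient.

The proof of Theorem \ref{weak} uses several standard devices. The integral $\Phi$ below is of the kind used in proofs of the $\cos\pi\rho$ theorem (see \cite{Barry}). We also use the Snell envelope of optimal stopping \cite{Snell} and the tensor power trick. The main step is Lemma \ref{record}.

\subsection{An auxiliary integral}\label{aux}

Let $V\ge0$ be right-continuous on $(0,\infty)$. We consider two situations.
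\begin{itemize}
\item $\beta\ge1$, $V$ is non-decreasing, and $V(x)=O(x^r)$ at infinity for some $r\in[0,\beta)$. Then $V(x)=m([0,x])$ for a measure $m$ on $[0,\infty)$, and $LV(x)=\int e^{-z/x}\,dm(z)$.
\item $-1<\beta<0$, and $V$ is non-increasing and bounded. Then $V(x)=m((x,\infty])$ for a finite measure $m$ on $(0,\infty]$, and $LV(x)=\int(1-e^{-z/x})\,dm(z)$.
\end{itemize}
Put $D:=\lambda V-LV$ and
$$
\Phi(x):=x^\beta\int_x^\infty \frac{D(t)}{t^{\beta+1}}\,dt\quad\text{if }\beta\ge1,\qquad
\Phi(x):=x^\beta\int_0^x \frac{D(t)}{t^{\beta+1}}\,dt\quad\text{if }\beta<0 .
$$
The function $\Phi$ is locally Lipschitz, and almost everywhere
\begin{equation}\label{ode}
x\Phi'(x)=\beta\,\Phi(x)-\sgn(\beta)\,D(x).
\end{equation}

\begin{lem}\label{kernel}
We have $\Phi(x)=\int W(z/x)\,dm(z)$, where
$$
W(z)=\frac{\lambda-1}{|\beta|}\,\chi(z)+
\begin{cases}
\int_0^1(1-e^{-zv})\,v^{\beta-1}dv, & z\le1,\\[1ex]
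\int_1^\infty e^{-zv}\,v^{\beta-1}dv, & z>1 .
\end{cases}
$$
Here $\chi(z)=\one_{z\le1}$ if $\beta\ge1$, and $\chi(z)=\one_{z>1}$ if $\beta<0$. The function $W$ is continuous, and positive on $(0,\infty)$. It is increasing and concave on $[0,1]$ and decreasing on $[1,\infty)$, with
\begin{equation}\label{Wprime}
W'(z)=\int_0^1e^{-zv}v^\beta dv\quad(z<1),\qquad W'(z)=-\int_1^\infty e^{-zv}v^\beta dv\quad(z>1).
\end{equation}
Moreover, $\Phi\ge(\lambda-1)V/|\beta|$.
\end{lem}

\begin{proof}
Fubini's theorem and the substitution $t=x/v$ give the representation with the continuous kernel
$$
W(z)=
\begin{cases}
\frac\lambda\beta\,(z\vee1)^{-\beta}-\int_0^1e^{-zv}v^{\beta-1}dv & \text{if }\beta\ge1,\\[1ex]
\frac\lambda{|\beta|}\,(z\wedge1)^{-\beta}-\int_1^\infty(1-e^{-zv})v^{\beta-1}dv & \text{if }\beta<0 .
\end{cases}
$$
To obtain the stated form, use $\int_0^\infty e^{-zv}v^{\beta-1}dv=\lambda z^{-\beta}/\beta$ in the first case, and $\int_0^\infty(1-e^{-zv})v^{\beta-1}dv=\lambda z^{-\beta}/|\beta|$ in the second. The other assertions follow, since $\lambda\ge1$ and $\int\chi(z/x)\,dm(z)=V(x)$.
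\end{proof}

In general $\Phi$ is not monotone, because $W$ is not. The next lemma replaces monotonicity.

\begin{lem}\label{record}
Let $(V,\beta)$ be admissible, with $V$ bounded and right-continuous. Suppose that $D\ge0$ everywhere and that $D(x)=0$ at some point $x$. Then $\Phi(t)\le\Phi(x)$ for all $t<x$ if $\beta\ge2$, and for all $t>x$ if $\beta<0$.
\end{lem}

\begin{proof}
After a change of scale, $x=1$. Fix $q\in(0,1)$.
\begin{itemize}
\item \emph{Case $\beta\ge2$.} Here $\lambda\ge2$, and we must show that $\Phi(q)\le\Phi(1)$.

On $[0,1)$ we have $0\le W'\le1/3$, and $W$ decreases afterwards. So, for $z\le1$,
$$
W(z/q)-W(z)\le\tfrac13\big(1\wedge(z/q)-z\big)\le\tfrac13(1-q).
$$
For $z>1$, the function $zW(z)=\int_z^\infty e^{-y}(y/z)^{\beta-1}dy$ decreases, so $W(z/q)\le qW(z)$. Therefore
\begin{equation}\label{up1}
\Phi(1)-\Phi(q)\ge(1-q)\Big(\int_{(1,\infty)}W\,dm-\frac{V(1)}3\Big).
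\end{equation}
Put $c=4\lambda/3\ge8/3$ and $\epsilon=1/(9\lambda)=4/(27c)$. We claim that
\begin{equation}\label{up2}
e^{-z}\le c\,W(z)+\epsilon\big(e^{-z/2}-\lambda\one_{z\le2}\big),\qquad z>1 .
\end{equation}
Since $\beta\ge2$, we have $W(z)\ge\int_1^\infty e^{-zv}v\,dv=e^{-z}(z+1)/z^2$.
\begin{itemize}
\item[$\triangleright$] If $1<z\le2$, then $cW(z)-e^{-z}\ge e^{-z}(3c/4-1)\ge e^{-2}>1/9=\epsilon\lambda$.
\item[$\triangleright$] If $z>2$, put $y=z-2/3$. Then $(z+1)/z^2\ge1/y$, so
$$
e^{z/2}\big(e^{-z}-cW(z)\big)\le e^{-1/3-y/2}\,\frac{y-c}y .
$$
The right side is non-positive if $y\le c$. If $y>c$, the bound $se^{-s/2}\le2/e$ with $s=y-c$ shows that it is at most $2e^{-4/3-c/2}/c\le2e^{-8/3}/c$. This is less than $\epsilon$, because $e^{8/3}>13.5$.
\end{itemize}
This proves \eqref{up2}. Now $D(1)=0$ and $D(2)\ge0$ give, respectively,
$$
\int_{(1,\infty)}e^{-z}dm\ge(\lambda-1)V(1),\qquad
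\int_{(1,\infty)}\big(e^{-z/2}-\lambda\one_{z\le2}\big)dm\le\lambda V(1).
$$
Integrating \eqref{up2} and using $\lambda\ge2$, we get
$$
c\int_{(1,\infty)}W\,dm\ge\Big(\lambda-\frac{10}9\Big)V(1)\ge\frac{4\lambda}9\,V(1)=\frac c3\,V(1).
$$
So the right side of \eqref{up1} is non-negative.

\item \emph{Case $-1<\beta<0$.} We must show that $\Phi(1/q)\le\Phi(1)$. Define
$$
K(z):=\one_{z\le1}-e^{-z},\qquad T(u):=\int_0^1K(ub)\,\big(\tfrac32-b\big)\,db ,
$$
with $K(\infty)=T(\infty)=0$. The weight $\frac32-b$ is a probability density on $(0,1)$. We shall prove that
\begin{equation}\label{down}
W(z)-W(qz)\ge(1-q)\big(K(z)-T(qz)\big),\qquad 0<z\le\infty .
\end{equation}
This suffices. Indeed, $\int K(z/t)\,dm(z)=(\lambda-1)V(t)-D(t)$. This quantity equals $(\lambda-1)V(1)$ at $t=1$, and is at most $(\lambda-1)V(1)$ at $t=1/(qb)>1$. Hence the right side of \eqref{down} has a non-negative integral with respect to $m$, while the left side has integral $\Phi(1)-\Phi(1/q)$.
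\begin{itemize}
\item[$\triangleright$] \emph{A lower bound for $T$.} For $u\ge1$, direct integration gives
$$
T(u)=e^{-u}\,\frac{e^u+u-2}{2u^2}.
$$
The function $e^u+u-2-1.6\,u^2$ is positive at $u=1$. Its derivative is at least $4.2-3.2\log3.2>0$. On $[0,1]$, $T$ is concave with $T(0^+)=0$. Thus
\begin{equation}\label{Tbound}
T(u)\ge\tfrac45\,e^{-u}\quad(u\ge1),\qquad T(u)\ge\tfrac4{5e}\,u\quad(0<u\le1).
\end{equation}

\item[$\triangleright$] \emph{An upper bound for the decrease of $W$.} We show that
\begin{equation}\label{Wdrop}
W(u)-W(z)\le\Big(1-\frac uz\Big)\big(\tfrac45\,e^{-u}+e^{-z}\big),\qquad1\le u<z<\infty .
\end{equation}
Put $s=z-u$ and $I(s)=\int_0^se^{-t}(1+t)^{-1}dt$. By \eqref{Wprime}, $-W'(y)\le e^{-y}/y$ for $y>1$, so
$$
\frac{W(u)-W(z)}{1-u/z}\le\frac{e^{-u}}s\int_0^se^{-t}\,\frac{u+s}{u+t}\,dt\le e^{-u}\,\frac{1+s}s\,I(s).
$$
It remains to check that $\frac{1+s}sI(s)\le\frac45+e^{-s}$. For $s\le3/2$, this follows from $I(s)\le\int_0^s(1+t)^{-2}dt=s/(1+s)$ and $e^{-3/2}>1/5$. For $s\ge3/2$, we use $I(s)<I(\infty)=0.596\ldots<3/5$. It is then enough that $s/5+se^{-s}\ge3/5$. This holds at $s=3/2$, and the left side has derivative at least $1/5-e^{-2}>0$.

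\item[$\triangleright$] \emph{Proof of \eqref{down}.} Both sides vanish at $z=\infty$. Let $z$ be finite and $u=qz$.

If $z\le1$, concavity and \eqref{Wprime} give
$$
W(z)-W(u)\ge(1-q)\,z\int_0^1e^{-zv}dv=(1-q)K(z),
$$
and $T(u)\ge0$.

If $u\ge1$, then \eqref{down} follows from \eqref{Tbound} and \eqref{Wdrop}.

If $u<1<z$, then $1-1/z\le1-q$. Also $W(1)-W(u)\ge(1-u)(1-e^{-1})$, and $1-e^{-1}\ge(1-q)\frac4{5e}$. Applying \eqref{Wdrop} to $W(1)-W(z)$, we obtain
$$
W(u)-W(z)\le(1-q)\Big(\frac4{5e}+e^{-z}\Big)-(1-q)(1-u)\frac4{5e}
\le(1-q)\big(T(u)+e^{-z}\big).
$$
\end{itemize}
\end{itemize}
\end{proof}

\subsection{Proofs of the weak-type inequalities}

\begin{proof}[Proof of Theorem \ref{weak}]
Write $E=E_\beta(U)$ and $\Lambda=\log(\sup U/\inf U)$. Note that $\lambda>1$.
\begin{itemize}
\item \emph{Reduction to $D\ge0$.}

Let $V_0=U$ and $V_{n+1}=U\vee\lambda^{-1}LV_n$. By induction, the sequence $(V_n)$ is non-decreasing, each $V_n$ is monotone in the same direction as $U$, and $U\le V_n\le\sup U$. The limit $V$ satisfies $V=U\vee\lambda^{-1}LV$. It is right-continuous, since $LV$ is continuous. Define $D$ and $\Phi$ from $V$ as in Appendix \ref{aux}. Then $D\ge0$. On $E$ we have $LV\ge LU>\lambda U$, so $D=0$ there.

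\item \emph{The inequality up to an additive constant.}

Lemma \ref{kernel} and $D\le\lambda V$ give
$$
\frac{\lambda-1}{|\beta|}\,\inf U\le\Phi\le\frac\lambda{|\beta|}\,\sup U .
$$
Let $\sigma=\sgn(\beta)$, and put
$$
\varphi(t)=\log\Phi(e^{\sigma t}),\qquad\varphi^*(t)=\sup_{s\le t}\varphi(s),\qquad E^*=\{t:\ e^{\sigma t}\in E\}.
$$
By \eqref{ode}, $\varphi'=|\beta|$ almost everywhere on $E^*$. By Lemma \ref{record}, the non-negative function $\varphi^*-\varphi$ vanishes on $E^*$. Its derivative therefore vanishes almost everywhere on $E^*$. Since $\varphi^*$ is non-decreasing,
\begin{equation}\label{almost}
|\beta|\,\ell(E)\le\int_{-\infty}^\infty(\varphi^*)'(t)\,dt\le\sup\varphi-\inf\varphi\le\Lambda+\log\frac\lambda{\lambda-1}.
\end{equation}

\item \emph{Removal of the constant.}

Fix an integer $N\ge1$ and $A>1$. For $R>A^2$, let $U_R(x)=\prod_{j=1}^NU(x/R^j)$. The pair $(U_R,\beta)$ is admissible, and $\log(\sup U_R/\inf U_R)=N\Lambda$. For $1\le i\le N$, as $R\to\infty$,
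$$
U_R(R^ix)\to c_i\,U(x),\qquad c_i:=U(\infty)^{i-1}U(0^+)^{N-i}>0 .
$$
By bounded convergence, $LU_R(R^ix)\to c_i\,LU(x)$. So, for each $x\in E$, the point $R^ix$ lies in $E_\beta(U_R)$ for all large $R$. The intervals $[R^i/A,R^iA]$ are disjoint. Fatou's lemma and \eqref{almost}, applied to $U_R$, give
$$
N|\beta|\,\ell\big(E\cap[1/A,A]\big)\le N\Lambda+\log\frac\lambda{\lambda-1}.
$$
Letting $N\to\infty$ and then $A\to\infty$ proves \eqref{weakineq}.

\item \emph{Optimality.}

Take $s>1$ with $s\beta>-1$. Then $\Gamma(1+s\beta)>\lambda$, so $\int_{1/A}^Ae^{-y}y^{s\beta}dy>\lambda$ for some $A>1$. For $U(x)=(1\vee(x\wedge R))^{s\beta}$, we have $E\supset[A,R/A]$ and $\Lambda=s|\beta|\log R$. Let $R\to\infty$ and then $s\downarrow1$.
\end{itemize}
\end{proof}

\begin{proof}[Proof of Corollary \ref{local}]
We construct a function $\widetilde U$, monotone in the same direction as $U$, such that $\widetilde U=U$ and $L\widetilde U\ge LU$ on $[a,b]$. Then $E_\beta(U)\cap[a,b]\subset E_\beta(\widetilde U)$, and Theorem \ref{weak} gives the result. Recall that $xLU(x)=\int_0^\infty e^{-z/x}U(z)\,dz$.
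\begin{itemize}
\item \emph{Case $\beta\ge2$.} Let $\widetilde U=U(a)$ on $(0,a)$, and $\widetilde U=M:=e\,LU(b)$ on $(b,\infty)$. It is monotone by \eqref{trivial}, and $\widetilde U\ge U$ on $(0,b]$. For $x\le b$,
$$
\int_b^\infty e^{-z/x}U(z)\,dz\le xe^{-b/x}\int_0^\infty e^{-y}U\big(b(1+y)\big)\,dy\le xe^{-b/x}M=\int_b^\infty e^{-z/x}M\,dz .
$$
\item \emph{Case $\beta<0$.} Let $\widetilde U=M:=e\,LU(a)$ on $(0,a)$, and $\widetilde U=U(b)$ on $(b,\infty)$. It is monotone by \eqref{trivial}, and $\widetilde U\ge U$ on $[a,\infty)$. For $x\ge a$,
$$
\int_0^ae^{-z/x}U(z)\,dz\le e^{1-a/x}\int_0^ae^{-z/a}U(z)\,dz\le ae^{-a/x}M\le\int_0^ae^{-z/x}M\,dz .
$$
\end{itemize}
\end{proof}

\subsection{Proofs concerning the extremal functions}

\begin{proof}[Proof of Proposition \ref{blocks}]~
\begin{itemize}
\item \emph{Proof of (i).}

The first $k$ intervals $I_j$ have total $\ell$-measure $\theta k^2+O(k)$. Passing to the $I_j'$ removes $O(k^{3/2})$. Replacing $\ell$ by $\sum1/n$ changes the total by $O(1)$. Since $(k+1)^2/k^2\to1$, the three sets have density $\theta$. Since $h\to1$ along $S$, it follows that $\log H_\theta(x)/\log x\to\theta$.

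\item \emph{Proof of (ii).}

For $x\in I_k'$ and $y\in[1/A_k,A_k]$,
\begin{equation}\label{power}
H_\theta(xy)=H_\theta(x)\,y^{1+1/k}.
\end{equation}
So both integrals, divided by $H_\theta(x)^\beta$, are equal to
$$
\int_{1/A_k}^{A_k}e^{-y}y^{\beta+\beta/k}dy=\Gamma(1+\beta+\beta/k)-O(e^{-c\sqrt k})
=\lambda+\frac{\beta\,\Gamma'(1+\beta)+o(1)}k
$$
for some $c>0$. Finally $\beta\,\Gamma'(1+\beta)>0$, because $\Gamma'<0$ on $(0,1)$ and $\Gamma'>0$ on $[2,\infty)$.
\end{itemize}
\end{proof}

\section{Proofs of results given in Section 2}

\subsection{Section 2.1}

\begin{proof}[Proof of Theorem \ref{tauber}]
Apply Corollary \ref{local} on $[1,x]$, divide by $\log x$, and take upper and lower limits. The last assertion follows from $\nu(LU)=\nu(U)$ and \eqref{trivial}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{optimal}]~
\begin{itemize}
\item \emph{Proof of (i), and of the upper bound in (iii).}

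Let $\beta\ge1$ and $\theta=\rho/\beta$. By Proposition \ref{blocks}, $H_\theta^\beta\in\M$ has order $\rho$, and $\ld(E_\beta(H_\theta^\beta))\ge\rho/\beta$. So $\delta(\rho,\lambda)\le1-\rho/\beta$. For $\beta\ge2$, Theorem \ref{tauber} gives the opposite inequality.

\item \emph{Proof of the lower bounds in (ii) and (iii).}

Let $U\in\M$ be non-decreasing with order $\rho<\beta$, where $\beta\ge1$. If $U$ is constant, $E_\beta(U)$ is empty. Otherwise, define $D$ and $\Phi$ from $V=U$. Then $\Phi>0$ by Lemma \ref{kernel}. Since $D\le\lambda U$, we have $\Phi(x)=O(x^{\rho+\epsilon})$ for every $\epsilon>0$.

The function $W(z)/z$ is non-increasing on $(0,\infty)$, because $W$ is concave and non-negative on $[0,1]$ and decreasing afterwards. Hence $\Psi(x):=x\Phi(x)=\int xW(z/x)\,dm(z)$ is non-decreasing. On $E_\beta(U)$ we have $D<0$, so \eqref{ode} gives $x\Psi'/\Psi\ge1+\beta$ almost everywhere on this set. Thus
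$$
(1+\beta)\,\ell\big(E_\beta(U)\cap[1,x]\big)\le\log\frac{\Psi(x)}{\Psi(1)}\le(1+\rho+o(1))\log x .
$$
The complement of $E_\beta(U)$ therefore has lower density at least $(\beta-\rho)/(\beta+1)$.

\item \emph{Proof of the upper bound in (ii).}

Let $\theta=(1+\rho)/2$, $G=H_\theta^2$ and $U(x)=1+\int_0^xz^{-1}dG(z)$. For $x\ge1$,
$$
U(x)=\frac{G(x)}x+\int_1^x\frac{G(z)}{z^2}\,dz .
$$
As $G\in\M$ has order $1+\rho$, we see that $U\in\M$ has order $\rho$. Moreover,
$$
x\big(LU(x)-U(x)\big)=\int_0^\infty g(z/x)\,dG(z),\qquad g(y):=\frac{e^{-y}-\one_{y\le1}}y .
$$
We have $-1\le g\le0$ on $(0,1]$ and $g>0$ on $(1,\infty)$. Let $x\in I_k'$ and $s=2+2/k$. By \eqref{power},
$$
\frac{x\big(LU(x)-U(x)\big)}{G(x)}\ge s\int_{1/A_k}^{A_k}g(y)\,y^{s-1}dy-A_k^{-s}
=s\,\frac{\Gamma(s)-1}{s-1}-O(e^{-\sqrt k}).
$$
This is positive for large $k$, since $\Gamma(s)-1\sim2\Gamma'(2)/k$. So $\ld(E_1(U))\ge\theta$, and $\delta(\rho,1)\le1-\theta=(1-\rho)/2$.

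\item \emph{Proof of the strict inequality in (iii).}

Let $1<\beta\le4/3$ and $0<\rho<\beta$. Choose $J<2^\beta$ and $R$ satisfying \eqref{JR}, with $R$ so large that $\rho_0=\log J/\log R<\rho$. Define $\theta\in(0,1)$ by $\theta\beta+(1-\theta)\rho_0=\rho$, and put
$$
U(x)=H_\theta(x)^\beta\,J^{N(x)},\qquad N(x)=\#\{n\ge1:\ R^n\le x,\ R^n\notin S\}.
$$
The set $S\cap[1,x]$ consists of $O(\sqrt{\log x})$ intervals. Hence $N(x)\sim(1-\theta)\log x/\log R$, and $U\in\M$ has order $\rho$.

The function $N$ is constant on each $I_k$. So $E_\beta(U)$ contains all large points of $S'$, by Proposition \ref{blocks}(ii). The estimate \eqref{jump} shows that it also contains $[R^n/2,R^n)$ whenever $n\ge1$ and $[R^{n-1},R^n]$ does not meet $S$. Therefore
$$
\ld\big(E_\beta(U)\big)\ge\theta+(1-\theta)\frac{\log2}{\log R}>\theta+(1-\theta)\frac{\rho_0}\beta=\frac\rho\beta .
$$

\item \emph{Proof of (iv).}

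If $\rho\ge1$ and $\lambda\le\Gamma(1+\rho)$, apply Proposition \ref{blocks} with $\theta=1$ and $\beta=\rho$. The remaining case is $\rho<1$ and $\lambda<1$. Take $U=H_\rho$, and fix $A>1$ with $e^{-1/A}>\lambda$. At all large points of $S'$ we have $LU>U$. If $[x/A,x]$ does not meet $S$, then $LU(x)\ge e^{-1/A}U(x)>\lambda U(x)$. These two disjoint sets of points have densities $\rho$ and $1-\rho$.
\end{itemize}
\end{proof}

\subsection{Section 2.2}

\begin{proof}[Proof of Theorem \ref{tails}]
Since $L\barF\le1$, Corollary \ref{local} gives
$$
\ell\big(E_{-\alpha}(\barF)\cap[1,x]\big)\le\frac1\alpha\,\log\frac e{\barF(x)}=\Big(\frac\kappa\alpha+o(1)\Big)\log x .
$$
This proves (i). If $\kappa=0$, then (i) gives density $1$ for any continuous $F$ with a slowly varying tail. If $\kappa>0$, take $\barF=H_\theta^{-\alpha}$ with $\theta=\kappa/\alpha$. This is a continuous tail in $\M$ with $\M$-index $\kappa$, and $\ld(E_{-\alpha}(\barF))\ge\kappa/\alpha$ by Proposition \ref{blocks}. Together with (i), this proves (ii).
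\end{proof}

\subsection{Section 2.3}

\begin{proof}[Proof of Theorem \ref{maxima}]
Let $Q(x)=F^\leftarrow(e^{-1/x})$, and let $Y$ be a standard exponential variable. Then $a_n=Q(n)$, and $M_n$ has the law of $Q(n/Y)$.
\begin{itemize}
\item \emph{Proof of (i).}

The function $U(x)=Q(1/x)^p$ is non-increasing, with $U(1/n)=a_n^p$ and $LU(1/n)=\E M_n^p$. For $p<r<\kappa$, Jensen's inequality gives
\begin{equation}\label{jensen}
\E M_n^p\le(n\,\E X^r)^{p/r}.
\end{equation}
In particular $LU$, which is non-increasing, is finite.

Let $B$ be the set of $n$ for which \eqref{moment} fails, and fix $\alpha'>\alpha$. Choose $n_0\ge1$ such that $a_{n_0}>0$ and
$$
(1-1/n_0)\,\Gamma(1-p/\alpha)\ge\Gamma(1-p/\alpha').
$$
The function $xLU(x)$ is non-decreasing. So, if $n\in B$, $n>n_0$ and $x\in[1/n,1/(n-1)]$,
$$
LU(x)\ge\Big(1-\frac1n\Big)LU(1/n)>\Gamma(1-p/\alpha')\,U(1/n)\ge\Gamma(1-p/\alpha')\,U(x).
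$$
Thus $E_{-p/\alpha'}(U)$ contains this interval, whose $\ell$-measure is at least $1/n$. Corollary \ref{local} on $[1/N,1/n_0]$ and \eqref{jensen} yield
$$
\sum_{n\in B,\ n_0<n\le N}\frac1n\le\frac{\alpha'}p\,\log\frac{e\,\E M_N^p}{a_{n_0}^p}\le\frac{\alpha'}r\,\log N+O(1).
$$
Letting $\alpha'\downarrow\alpha$ and $r\uparrow\kappa$, we get $\ud(B)\le\alpha/\kappa$.

\item \emph{Proof of (ii).}

Let $\theta=\alpha/\kappa$ and $X=H_\theta(1/Y)^{1/\alpha}$. Since $H_\theta$ is continuous and non-decreasing, $Q=H_\theta^{1/\alpha}$. We have $Q(x)=x^{1/\kappa+o(1)}$ and $P(1/Y>x)\sim1/x$. Hence $\barF\in\M$ with $\M$-index $\kappa$.

Let $p\in(0,\alpha)$. We use the second integral in Proposition \ref{blocks}(ii), with $\beta=-p/\alpha$. For all large integers $n\in S'$ it gives
$$
\E M_n^p=\int_0^\infty e^{-y}H_\theta(n/y)^{p/\alpha}dy>\Gamma(1-p/\alpha)\,a_n^p .
$$
These integers have density $\alpha/\kappa$. Together with (i), this proves (ii).
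\end{itemize}
\end{proof}

\end{document}
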